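# The Total Statistical Dependence Is the Information That Survives Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Príncipe summarize the dependence between two random processes (r.p.) by the Total Statistical Dependence (TSD), $T=-\frac12\sum_{i\ge2}\log(1-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of their Normalized Cross Density (NCD). The TSD looks like a mutual information, but it is not the mutual information of the two r.p. We ask what information it measures, and at which sample sizes. Draw $n$ independent pairs of realizations, discard the pairing, and let $I_n$ be the Shannon mutual information between the two unordered collections. If the density ratio is at most $R$, we prove
$$|I_n-T|\le \frac{C\,R}{n(1-\lambda_2)}\,T$$
with an absolute constant $C$. The bound has no dependence on dimension, allows $T$ to grow proportionally to $n$, and has the optimal order in $R/n$. For unbounded ratios and a uniform spectral gap, a Lindeberg condition is necessary and sufficient for the shuffled information to match $T$ at all sample sizes of order $n$. Two applications follow. For long memoryless r.p., $I_n/T$ passes from $0$ to $1$ along an explicit Gaussian profile in $\log n$. For dense unlabeled Brownian particles in dimension $d$, the information between two snapshots is asymptotic to $\frac12\zeta(1+\frac d2)(4\pi\sigma^2)^{-d/2}$.

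## 1. Introduction

The value of a dependence measure is easiest to interpret when it answers a question about data. Hu and Príncipe (2022) attach a spectrum $1=\lambda_1\ge\lambda_2\ge\cdots$ to two r.p. $X$ and $U$, and their Functional Maximal Correlation Algorithm (FMCA) learns its leading terms by maximizing a truncated TSD. The TSD can be very far from $I(X;U)$. For memoryless r.p., it grows exponentially with their length, while $I(X;U)$ grows linearly.

This paper identifies the TSD, with sharp error bounds, as the information shared by two datasets after the correspondence between their entries is lost. We first review the related work.

**Log-determinant measures.** The kernel generalized variance of Bach and Jordan (2002) is the mutual information of a Gaussian vector having the covariance of the features. They relate it to $I(X;U)$ near independence. The TSD is the corresponding Gaussian quantity when all square-integrable features are allowed. This describes a Gaussian surrogate for the data, and we want a statement about the data themselves.

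**Broken samples.** Samples with a lost pairing go back to DeGroot, Feder and Goel (1971). Bai and Hsing (2005) computed the second moment of their likelihood ratio against independence. Jiao, Wu and Xu (2025) extended this computation and settled when dependence can be detected for a fixed law and for Gaussian and Bernoulli models. The second-moment formula gives $I_n\le2T$. These papers also discuss the Gaussian limit of the two empirical processes, and we regard the convergence $I_n\to T$ for one fixed law as implicit in them. When the law changes with $n$ and $T\to\infty$, a fixed-law limit no longer applies, and the second-moment bound loses a factor of two. We know of no earlier general result that gives the leading constant in this regime.

**Posteriors over matchings.** For a fixed law, Harchaoui, Liu and Pal (2024) use a chaos decomposition to approximate posterior averages over the pairing by linear statistics. Lemma 11 below is a non-asymptotic, dimension-free statement of the same kind. For randomly displaced Poisson particles, Woo (2026) proves that the entropy of the hidden matching has a rate per unit volume and computes its leading term at low density.

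Our main tool is an exact identity, obtained by exchanging two realizations of $U$ that compete for one realization of $X$. The exchange produces the operator of the bidirectional recursion $U\to X\to U'$ that defines the NCD. It shows that the best nonlinear predictor from shuffled data is close to a Wiener filter. The use of an antisymmetric function of an exchangeable pair follows Stein (1986).

Section 2 states the results, Section 3 develops the method, and Section 4 gives applications and examples of sharpness. The longer estimates are in the appendices. Table 1 compares the results with earlier work.

**Table 1.** Results on the information in a shuffled sample.

| Work | Setting | Conclusion |
|---|---|---|
| Bai–Hsing; Jiao–Wu–Xu | Every law and every $n$ | $I_n\le 2T$ |
| Bai–Hsing; Jiao–Wu–Xu | Fixed law, $n\to\infty$ | Gaussian limit, detection criterion |
| Woo | Displaced particles | Existence of a rate, low-density term |
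| Theorems 4 and 5 | Bounded ratio, finite $n$ | Exact constant, dimension-free error |
| Theorem 7, Corollary 8 | Laws varying with $n$ | Necessary and sufficient condition |
| Corollary 15 | Displaced particles | High-density limit |

## 2. Measuring Statistical Dependence without the Pairing

### 2.1 The spectrum and the shuffled information

Let $(X,U)$ have law $P$ on a product of standard Borel spaces, and let $Q=P_X\otimes P_U\ne P$. Unless stated otherwise, the density ratio $r=dP/dQ$ exists and belongs to $L^2(Q)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines.

**Definition 1 (Spectrum and TSD).** Let $Ah(x)=\mathbb E[h(U)\mid X=x]$ and $K=A^*A$. Thus $K$ is the Markov operator of the recursion $U\to X\to U'$, in which $U,U'$ are conditionally i.i.d. given $X$. Let $\lambda_1=1$, and let $\lambda_2\ge\lambda_3\ge\cdots$ be the eigenvalues of $K$ on the space $L^2_0(P_U)$ of centered functions. These are the NCD eigenvalues. Put
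$$T=-\frac12\sum_{i\ge2}\log(1-\lambda_i),\qquad \chi^2=\sum_{i\ge2}\lambda_i=\mathbb E_Q(r-1)^2,\qquad \gamma=1-\lambda_2 .$$

When $\gamma>0$, we have $\chi^2\le2T\le\chi^2/\gamma$. We will use the singular value decomposition $r-1=\sum_{i\ge2}\sqrt{\lambda_i}\,\phi_i\otimes\psi_i$ and the Dirichlet form
$$\mathcal E(h)=\langle h,(1-K)h\rangle=\mathbb E\big(h(U)-Ah(X)\big)^2=\tfrac12\mathbb E\big(h(U')-h(U)\big)^2 .$$
For centered $h$, it satisfies $\mathcal E(h)\ge\gamma\|h\|^2$.

**Definition 2 (Shuffled information).** Let $Z_i=(X_i,U_i)$, $1\le i\le n$, be i.i.d. with law $P$. Let $\hat X$ and $\hat U$ be the multisets $\{X_1,\dots,X_n\}$ and $\{U_1,\dots,U_n\}$. The shuffled information is $I_n=I(\hat X;\hat U)$.

**Lemma 3 (Known bounds).** *We have $nI(X;U)-\log n!\le I_n\le2T$.*

**Proof.** Given $(\hat X,\hat U)$, the order of the $X_i$ is uniform, so $I_n=I(X_1,\dots,X_n;\hat U)$. Revealing the order of the $U_i$ adds at most $\log n!$, which gives the lower bound.

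Under independence, the second moment of the likelihood ratio of $(\hat X,\hat U)$ is the coefficient of $z^n$ in $\prod_{i\ge1}(1-z\lambda_i)^{-1}$ (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025, Theorem 1 and Remark 1). Since $\lambda_1=1$, this coefficient is at most $\prod_{i\ge2}(1-\lambda_i)^{-1}=e^{2T}$. Jensen's inequality gives the upper bound. ∎

### 2.2 Bounded density ratios

**Theorem 4 (The TSD is the shuffled information).** *If $r\le R$ and $\gamma>0$, then for every $n\ge1$,*
$$|I_n-T|\le C\,\frac{R}{\gamma n}\,T .$$

Example 16 shows that the order $R/n$ cannot be improved. Example 17 shows that $I_n$ can be asymptotic to $2T$ when $n$ is close to $R$.

Eigenvalues near $1$ make the TSD blow up, and Hu and Príncipe regularize it with a small constant. The next theorem needs no spectral gap. It shows that a finite sample imposes a regularization of size $R/n$.

**Theorem 5 (No spectral gap).** *Suppose $r\le R\le n$. Put $\varepsilon=R/n$ and*
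$$T_\varepsilon=-\frac12\sum_{i\ge2}\log\big(1-(1-\varepsilon)\lambda_i\big),\qquad N=\sum_{i\ge2}\frac{\varepsilon\lambda_i}{1-(1-\varepsilon)\lambda_i}.$$
*Then $N\le\chi^2\le R$ and*
$$|I_n-T_\varepsilon|\le C\,N\log(eR/N).$$

### 2.3 Unbounded density ratios

When $r$ is unbounded, a finite sample may retain only part of the TSD. To say which part, we distribute the TSD over the pairs $(x,u)$. From now on, $K$ acts on the second variable of a function of $(x,u)$.

**Definition 6 (TSD density).** For $\gamma>0$, define on centered functions
$$D=\frac12\int_0^1(1-tK)^{-1}dt=\frac12\sum_{j\ge0}\frac{K^j}{j+1},\qquad\text{and put}\qquad \kappa=D(r-1).$$
Then $T=\langle r-1,\kappa\rangle_Q=\mathbb E_P\,\kappa$. Let $\nu$ be the law of $r$ under the probability measure $\chi^{-2}(r-1)^2\,dQ$.

In the next two statements, $(P,n)$ runs through a sequence with $n\to\infty$ and $\inf\gamma>0$. The spaces may change along the sequence, and the size of $T$ is unrestricted.

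**Theorem 7 (What a sample of size $n$ retains).** *Suppose that*
$$\nu([\delta n,n/\delta])\to0\quad\text{for every }\delta\in(0,1).\tag{1}$$
*Then*
$$I_n=\mathbb E_P\big[\kappa\,\mathbf 1\{r\le n\}\big]+o(T),\tag{2}$$
*and*
$$\tfrac12\,\nu((n,\infty))-o(1)\le\frac{T-I_n}{\chi^2}\le\tfrac2\gamma\,\nu((n,\infty))+o(1).\tag{3}$$

**Corollary 8 (Lindeberg criterion).** *The following are equivalent:*

*(i) $I_{\lceil\delta n\rceil}/T\to1$ for every $\delta>0$;*

*(ii) $\mathbb E_Q[(r-1)^2\mathbf 1\{r>\delta n\}]=o(\chi^2)$ for every $\delta>0$.*

Both are proved in Appendix C. Condition (ii) is automatic for a fixed law with $T<\infty$, which recovers $I_n\to T$.

## 3. Linearizing the Posterior with the Bidirectional Recursion

The argument has four steps.

1. **Lemma 9** reveals the $X_i$ one at a time and writes each increment of information through a Bayes estimate.
2. **Lemmas 10 and 11** compare that estimate with a Wiener estimate.
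3. **Lemma 12** converts the comparison from mean square to information.
4. **Lemma 13** controls the last increments, where few $U_j$ remain unpaired.

### 3.1 Revealing one realization at a time

Fix $a+b=n$ with $a\ge0$ and $b\ge1$. Let $W$ be the pair consisting of the multisets $\{X_1,\dots,X_a\}$ and $\hat U$. It is a function of the independent coordinates $Z_1,\dots,Z_a,U_{a+1},\dots,U_n$. For $g\in L_0^2(P_U)$, define the Bayes estimate
$$B_g=\mathbb E\Big[\frac1b\sum_{j>a}g(U_j)\,\Big|\,W\Big].$$
The function $g$ will depend on an independent test point $x_0\sim P_X$. We write $\mathbb E$ when $x_0$ is fixed and $\overline{\mathbb E}$ when it is also averaged. Let $\varphi(z)=(1+z)\log(1+z)-z$.

**Lemma 9.** *Let $J_b=I(X_{a+1};W)$ and $g=r(x_0,\cdot)-1$. Then*
$$I_n=\sum_{b=1}^nJ_b,\qquad J_b=\overline{\mathbb E}\,\varphi(B_g)\le\log\big(1+\overline{\mathbb E}B_g^2\big).$$

**Proof.** Apply the chain rule to $I(X_1,\dots,X_n;\hat U)$. By independence of the $X_i$, its terms are $I(X_{a+1};X_1,\dots,X_a,\hat U)$. The order of $X_1,\dots,X_a$ can be dropped by exchangeability.

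Given the independent coordinates above, $X_{a+1}$ has density $r(\cdot,U_{a+1})$ with respect to $P_X$. Hence the density ratio of $(X_{a+1},W)$ at $x_0$ is $\mathbb E[r(x_0,U_{a+1})\mid W]$. By symmetry among the indices $j>a$, this equals $1+B_g$. The formula for $J_b$ follows, and the inequality is Jensen's. ∎

The Gaussian counterpart of $J_b$ is $\tau_b$, where
$$\tau_s=\frac12\sum_{i\ge2}\frac{\lambda_i}{n-(n-s)\lambda_i}.$$
This function decreases in $s$, and $\int_0^n\tau_s\,ds=T$.

### 3.2 The Bayes estimate is nearly a Wiener estimate

For $h\in L^2_0(P_U)$ and $z=(x,u)$, put
$$k(z,u')=r(x,u')\big(h(u')-h(u)\big),\qquad V_h=\frac1b\sum_{i\le a<j}k^\circ(Z_i,U_j).$$
Here $k^\circ$ is obtained by centering $k$ in each of its two arguments under $P\otimes P_U$. Multiplying $P\otimes P_U$ by $r(x,u')$ gives the law of $(X,U,U')$, so $k$ is integrable.

**Lemma 10 (Exchange identity).** *For all $g,h\in L^2_0(P_U)$,*
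$$B_g=\mathbb E\Big[\frac1b\sum_{j>a}\big(g-a(1-K)h\big)(U_j)+\sum_{i\le a}\big(h(U_i)-Ah(X_i)\big)-V_h\,\Big|\,W\Big].\tag{4}$$

**Proof.** Let $F$ be a bounded function of $W$, and let $i\le a<j$. In $\mathbb E[F\,k(Z_i,U_j)]$, the variables $(X_i,U_i,U_j)=(x,u,u')$ are integrated against
$$r(x,u)\,r(x,u')\big(h(u')-h(u)\big)\,P_X(dx)P_U(du)P_U(du').$$
Exchanging $u$ and $u'$ reverses the sign of this measure and leaves $F$ unchanged. Therefore $\mathbb E[k(Z_i,U_j)\mid W]=0$.

The mean of $k$ over $z$ is $(1-K)h(u')$, its mean over $u'$ is $Ah(x)-h(u)$, and its total mean is zero. Hence
$$\frac1b\sum_{i\le a<j}k(Z_i,U_j)=V_h+\frac ab\sum_{j>a}(1-K)h(U_j)-\sum_{i\le a}\big(h(U_i)-Ah(X_i)\big).$$
The left side has conditional expectation zero. Subtracting it from the definition of $B_g$ gives (4). ∎

Unless stated otherwise, we take $h=(n-aK)^{-1}g$. Then $g-a(1-K)h=bh$, and the first two sums in (4) combine into a function of $W$. This is the Wiener estimate
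$$Y_g=\sum_{j=1}^nh(U_j)-\sum_{i\le a}Ah(X_i).$$
Consequently,
$$\xi_g:=B_g-Y_g=-\mathbb E[V_h\mid W],\qquad v_g:=\mathbb EY_g^2=b\|h\|^2+a\mathcal E(h)=\langle g,h\rangle.\tag{5}$$
For $g=r(x_0,\cdot)-1$, the singular value decomposition gives $\overline{\mathbb E}\,v_g=2\tau_b$.

The variable $Y_g$ is a sum of independent centered terms, each bounded by $M=2\|h\|_\infty$. If $\|g\|_1\le2$, then $v_g\le M$, and therefore
$$|\mathbb EY_g^3|\le Mv_g,\qquad \mathbb EY_g^4\le3v_g^2+M^2v_g\le(3M+M^2)v_g.\tag{6}$$

**Lemma 11 (Near optimality of the Wiener estimate).** *Let $r\le R$, and let $g$ be bounded and centered.*

*(i) We have $\mathbb E[Y_g\xi_g]=0$ and $\mathbb E\xi_g^2\le(2R/b)\,v_g$.*

*(ii) If $a\ge2$ and $\gamma>0$, then $\displaystyle\mathbb E\xi_g^2\le\frac{4R}{\gamma(a-1)}\Big(1+\frac{2R}b\Big)v_g$.*

**Proof.** (i) The terms of $V_h$ are orthogonal to one another and to every function of a single coordinate. Thus $\mathbb E[Y_g\xi_g]=-\mathbb E[Y_gV_h]=0$. For any $h$,
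$$\|k^\circ\|^2\le\|k\|^2\le2R\,\mathcal E(h),\qquad \mathbb EV_h^2=\frac ab\|k^\circ\|^2\le\frac{2R}b\,a\mathcal E(h).\tag{7}$$
Now use (5).

(ii) We perform a second exchange. Choose a bounded, everywhere defined version $F$ of $\xi_g$ as a function of $W$. Let $F=\sum_SF_S$ be its orthogonal Hoeffding decomposition in the $n$ independent coordinates (Efron and Stein, 1981). Then
$$\begin{aligned}&\mathbb E[F\mid Z_1=z,Z_2=w,U_n=u']-\mathbb E[F\mid Z_1=z,U_n=u']\\&\qquad=F_{2}(w)+F_{12}(z,w)+F_{2n}(w,u')+F_{12n}(z,w,u').\end{aligned}$$
With $z=(x,u)$, the left side is symmetric in $u$ and $u'$. Writing $z'=(x,u')$, we obtain
$$F_{2n}(w,u')-F_{2n}(w,u)=\big[F_{12}(z',w)-F_{12}(z,w)\big]+\big[F_{12n}(z',w,u)-F_{12n}(z,w,u')\big].$$

Take $L^2$ norms, with $(x,u,u')$ distributed as $(X,U,U')$ and with $w\sim P$ independent.

- The left side has norm at least $\sqrt{2\gamma}\,\|F_{2n}\|$, because $F_{2n}(w,\cdot)$ is centered.
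- The first bracket has norm at most $\sqrt2\,\|F_{12}\|$, because $z,z'$ are conditionally i.i.d. given $x$.
- The second bracket has norm at most $2\sqrt R\,\|F_{12n}\|$, because the law of $(X,U,U')$ is at most $R\,P\otimes P_U$.

By the Cauchy–Schwarz inequality,
$$\gamma\|F_{2n}\|^2\le\Big(1+\frac{2R}b\Big)\big(\|F_{12}\|^2+b\|F_{12n}\|^2\big)\le\Big(1+\frac{2R}b\Big)\binom a2^{-1}\mathbb EF^2 .$$
The last step uses orthogonality and the symmetry of $F$ within each of the two groups of coordinates. The same symmetry gives
$$\mathbb EF^2=-\mathbb E[FV_h]=-a\langle F_{2n},k^\circ\rangle\le a\|F_{2n}\|\,\|k^\circ\|.$$
Square this inequality, insert the preceding bound, and use $a\|k^\circ\|^2\le2Rv_g$. ∎

### 3.3 From mean square to information

Let $\Phi(z)=\min(z^2,|z|^{4/3})$. Then $\varphi\le C\Phi$, $\Phi(z+z')\le4\Phi(z)+4\Phi(z')$, and $\Phi(z)\le|z|^p$ for $4/3\le p\le2$. Appendix A verifies that, for $y+\xi\ge-1$ and $0<t\le1$,
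$$\big|\varphi(y+\xi)-\tfrac12y^2-y\xi+\tfrac16y^3\big|\le C(\xi^2+y^4),\tag{8}$$
$$\big|\varphi(y+\xi)-\tfrac12y^2\big|\le ty^2+Ct^{-1}\big(\Phi(\xi)+y^4\big).\tag{9}$$

**Lemma 12 (One increment).** *Let $r\le R$.*

*(i) If $b\ge R$, then $|J_b-\tau_b|\le C(R/b)\tau_b$.*

*(ii) If $\alpha:=R/(\gamma n)\le1/4$, then $|J_b-\tau_b|\le C\alpha(1+R/b)\tau_b$ for every $b$.*

**Proof.** Take $g=r(x_0,\cdot)-1$. Then $\|g\|_1\le2$, $\|g\|_2^2\le R$ and $\|g\|_\infty\le R$. Apply (8) with $y=Y_g$ and $\xi=\xi_g$. Since $\mathbb E[Y_g\xi_g]=0$, (6) gives
$$\big|\mathbb E\varphi(B_g)-\tfrac12v_g\big|\le C\big((M+M^2)v_g+\mathbb E\xi_g^2\big).\tag{10}$$
We bound $M$ through the series $h=n^{-1}\sum_{j\ge0}(a/n)^jK^jg$.

(i) Since $K$ is Markov, $M\le2R/b\le2$. Insert Lemma 11(i) in (10) and average over $x_0$.

(ii) For $j\ge1$,
$$|K^jg(u)|=|\langle r(\cdot,u),AK^{j-1}g\rangle|\le R\lambda_2^{j-1}.$$
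Hence $M\le4\alpha\le1$. If $b\ge n/2$, Lemma 11(i) gives $\mathbb E\xi_g^2\le4\alpha v_g$. Otherwise $a>n/2\ge2$ and $a-1\ge n/4$, so Lemma 11(ii) gives $\mathbb E\xi_g^2\le16\alpha(1+2R/b)v_g$. Again average (10). ∎

Mean-square bounds are too costly when $b$ is very small. The next lemma uses lower moments and does not require $r$ to be bounded. Its proof is in Appendix B.

**Lemma 13 (Lower moments).** *Let $\gamma>0$. Suppose $g(x_0,u)$ is centered in $u$, $\|g\|_Q\le3\chi$, and $\int|g(x_0,u)|P_X(dx_0)\le2$ for almost every $u$. For $L\ge1$ and $\theta\in\{\frac13,\frac12\}$,*
$$\overline{\mathbb E}\,\Phi(\xi_g)\le\frac C{\gamma^{3/2}}\left[\frac{L\chi^2}{nb}+\Big(\frac{\chi^2}{nb}\Big)^\theta\Big(\mathbb E_Q\big[r^{1/(1-\theta)};\,r>L\big]\Big)^{1-\theta}\right].\tag{11}$$
*Moreover, for every $b$,*
$$J_b+\tau_b\le\frac{C\chi^2}{\gamma^{3/2}\sqrt{nb}}.\tag{12}$$

### 3.4 Summing the increments

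**Proof of Theorem 4.** Let $\alpha=R/(\gamma n)$. If $\alpha>1/4$, the claim follows from $0\le I_n\le2T$. Assume $\alpha\le1/4$.

The function $(e^s-1)/s$ is increasing and is at most $2e^s/(1+s)$. Applying this to $s=-\log(1-\lambda_i)\le\log(1/\gamma)$ gives
$$\tau_b\le\tau_0=\frac1{2n}\sum_{i\ge2}\frac{\lambda_i}{1-\lambda_i}\le\frac{2T}{\gamma n\log(e/\gamma)}.\tag{13}$$
By monotonicity of $\tau_s$, and since $R\ge1$,
$$0\le T-\sum_{b=1}^n\tau_b\le\tau_0\le2\alpha T.$$

Set $b_0=\gamma^3\alpha^2n$. By (12),
$$\sum_{b\le b_0}|J_b-\tau_b|\le C\gamma^{-3/2}\chi^2\sqrt{b_0/n}\le C\alpha T .$$
By Lemma 12(ii) and (13),
$$\sum_{b>b_0}|J_b-\tau_b|\le C\alpha T+C\alpha R\tau_0\Big(1+\log\frac n{b_0}\Big)\le C\alpha T+C\alpha^2T\,\frac{1+3\log(1/\gamma)+2\log(1/\alpha)}{\log(e/\gamma)}.$$
The right side is at most $C\alpha T$, because $\alpha\log(1/\alpha)$ is bounded. ∎

**Proof of Theorem 5.** Each summand of $N$ is at most $\lambda_i$, and $\chi^2\le\mathbb E_Pr\le R$. We have $T_\varepsilon=\int_R^n\tau_s\,ds$ and $N=2R\tau_R$. Therefore
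$$\Big|\sum_{b\ge R}\tau_b-T_\varepsilon\Big|\le\tau_R\le N.$$
For $b\ge R$, we have $\tau_b\le\min(N/R,R/b)$. Apply Lemma 12(i) and split the sum at $b=R^2/N$:
$$\sum_{b\ge R}|J_b-\tau_b|\le C\sum_{b\ge R}\min\Big(\frac Nb,\frac{R^2}{b^2}\Big)\le CN\log\frac{eR}N .$$

For $b<R$, apply (4) to $g=r(x_0,\cdot)-1$ with the different choice $h=(R+a(1-K))^{-1}g$. The three terms inside (4) are orthogonal, so (7) gives
$$\mathbb EB_g^2\le\frac{R^2}b\|h\|^2+\Big(1+\frac{2R}b\Big)a\mathcal E(h)\le\frac{3R}b\langle g,h\rangle .$$
Since $a\ge n-R$, averaging over $x_0$ yields $\overline{\mathbb E}B_g^2\le3N/b$. By Lemma 9,
$$0\le\sum_{b<R}J_b\le\int_0^R\log\Big(1+\frac{3N}s\Big)ds\le3N+3N\log\Big(1+\frac R{3N}\Big).$$
The three estimates together prove the theorem. ∎

## 4. Applications

### 4.1 Long memoryless random processes

Let $X=\{X(t)\}_{t=1}^\ell$ and $U=\{U(t)\}_{t=1}^\ell$, where the pairs $(X(t),U(t))$ are i.i.d. Suppose that one pair has product law $Q_0$, density ratio $r_0\in L^2(Q_0)$, and spectrum $(\lambda_{0,i})$ with $0<\lambda_{0,2}<1$. Put $s=\mathbb E_{Q_0}r_0^2>1$. Assume that $\log r_0$ has mean $\mu$ and variance $\omega^2\in(0,\infty)$ under $s^{-1}r_0^2\,dQ_0$.

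**Corollary 14 (Gaussian transition).** *Suppose $\ell,n\to\infty$ and $(\log n-\mu\ell)/(\omega\sqrt\ell)\to y\in[-\infty,\infty]$. Then $T\sim s^\ell/2$ and*
$$\frac{I_n}T\longrightarrow\int_{-\infty}^y\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt .$$

**Proof.** The eigenvalues are products of $\ell$ single-pair eigenvalues. Thus $\gamma=1-\lambda_{0,2}$ and $\chi^2=s^\ell-1$. Since $\mathbb E_Q|r^2-(r-1)^2|\le3$, the measures $\chi^{-2}(r-1)^2dQ$ and $s^{-\ell}r^2dQ$ are at total variation distance $o(1)$. Under the latter, $\log r$ is a sum of $\ell$ i.i.d. variables. The central limit theorem gives (1).

Next,
$$\big\|\kappa-\tfrac12(r-1)\big\|_Q^2\le\gamma^{-2}\|K(r-1)\|_Q^2\le\gamma^{-2}\Big(\sum_{i\ge1}\lambda_{0,i}^3\Big)^\ell=o(s^\ell).$$
Hence $\mathbb E_P[\kappa;E]=\frac12\mathbb E_Q[r^2;E]+o(s^\ell)$, uniformly over events $E$. Take $E$ to be the whole space, and then $\{r\le n\}$. The result follows from (2) and the central limit theorem. ∎

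For standardized Gaussian pairs with correlation $\rho$,
$$\mathbb E_{Q_0}r_0^p=(1-\rho^2)^{(1-p)/2}\big(1-(p-1)^2\rho^2\big)^{-1/2}.$$
Differentiating its logarithm at $p=2$ gives
$$\mu=\frac12\log\frac1{1-\rho^2}+\frac{\rho^2}{1-\rho^2},\qquad\omega^2=\frac{\rho^2(1+\rho^2)}{(1-\rho^2)^2}.$$
At the value $\rho=0.86$ used by Hu and Príncipe, $I(X;U)\approx0.67\,\ell$ and $\log T\approx1.35\,\ell$. The shuffled sample acquires its TSD only at $\log n\approx3.51\,\ell$.

### 4.2 Unlabeled Brownian particles

Let $X$ be uniform on the unit torus of fixed dimension $d\ge1$. Let $U=X+\sigma G$ modulo $1$, with $G$ an independent standard Gaussian vector. Then $I_n$ is the information between two snapshots of $n$ indistinguishable Brownian particles.

**Corollary 15 (High density).** *If $\sigma\to0$ and $n\sigma^d\to\infty$, however slowly, then*
$$I_n\sim\tfrac12\,\zeta\big(1+\tfrac d2\big)\,(4\pi\sigma^2)^{-d/2}.$$

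**Proof.** The eigenvalues are $e^{-4\pi^2\sigma^2|m|^2}$ for $m\in\mathbb Z^d$. Put $\Lambda=(4\pi\sigma^2)^{-d/2}$. The maximum $R$ of $r$ is asymptotic to $2^{d/2}\Lambda$, so $\varepsilon=R/n\to0$.

Let $s_j=\sum_{i\ge2}\lambda_i^j$. Riemann sums give $s_j/\Lambda\to j^{-d/2}$ for each fixed $j$. Also $s_j\le C_d\Lambda j^{-d/2}$ for all $j$, because $t^{d/2}\sum_{m\ne0}e^{-t|m|^2}$ is bounded on $(0,\infty)$. It follows that
$$\frac{T_\varepsilon}\Lambda=\frac12\sum_{j\ge1}\frac{(1-\varepsilon)^js_j}{j\Lambda}\to\frac12\zeta\Big(1+\frac d2\Big),\qquad\frac N\Lambda=\varepsilon\sum_{j\ge1}(1-\varepsilon)^{j-1}\frac{s_j}\Lambda\to0 .$$
Thus $N\log(eR/N)=o(\Lambda)$, and Theorem 5 applies. ∎

To leading order, the information therefore stops depending on the number of particles. The conditional entropy of the hidden matching equals $\log n!-nI(X;U)+I_n$. Hence Corollary 15 also gives, in the fixed-$n$ model, the high-density counterpart of the low-density expansion of Woo (2026).

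### 4.3 Sharpness

**Example 16 (The rate $R/n$).** Fix $\delta\in(0,1)$ and $c>0$. Let $U$ be Bernoulli with mean $c/n$. Obtain $X$ from $U$ by changing a $1$ to a $0$ with probability $\delta$. For large $n$, we have $R=n/c$. As $n\to\infty$, $\gamma\to\delta$ and $T\to\frac12\log(1/\delta)$.

The counts $\sum X_i$ and $\sum(U_i-X_i)$ converge to independent Poisson variables with means $(1-\delta)c$ and $\delta c$. The entropy of a Poisson variable with mean $c$ is $H(c)=\frac12\log(2\pi ec)-\frac1{12c}+O(c^{-2})$ (Adell, Lekuona and Yu, 2010). Lower semicontinuity of mutual information gives
$$\liminf_{n\to\infty}(I_n-T)\ge H(c)-H(\delta c)-\tfrac12\log\tfrac1\delta=\frac{1-\delta}{12\,\delta c}+O_\delta(c^{-2}).$$
Since $R/(\gamma n)\to1/(\delta c)$, Theorem 4 is optimal in $R/n$. Its dependence on $\gamma$ is optimal up to a factor $\log(e/\gamma)$.

**Example 17 (Overshoot by a factor of two).** Let $(X,U)$ be a uniformly chosen incident point and line in the projective plane of prime order $m$. The ratio $r$ equals $R=(m^2+m+1)/(m+1)$ on incident pairs and vanishes elsewhere. Here $\chi^2=R-1$ and $\lambda_2=m/(m+1)^2$, so $T\sim m/2$. At $n=m$, Lemma 3 gives
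$$2T\ge I_n\ge m\log m-\log m!=m-O(\log m).$$
Thus $I_n\sim2T$ at $n=m$, whereas Theorem 4 gives $I_n\sim T$ when $n/m\to\infty$. Adding pairs can halve the shuffled information. In particular, the constant in the upper bound of Lemma 3 is optimal, and condition (1) cannot be dropped from Theorem 7.

## 5. Conclusion and Discussion

The TSD measures the information that two datasets share after their pairing is removed. With a spectral gap, this interpretation becomes accurate once the sample size is large compared with the density ratio, whatever the dimension. Without a gap, the sample size selects a regularized TSD. The NCD spectrum appears because exchanging two candidates for the same partner is one step of the bidirectional recursion.

We have not determined the leading constant of $I_n$ when a positive fraction of $\chi^2$ comes from pairs whose density ratio is comparable to $n$. Example 17 shows that the Gaussian value can be wrong by a factor of two there.

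## Appendix A. Proof of inequalities (8) and (9)

Suppose first that $|y|,|\xi|\le1/4$. Taylor's theorem gives
$$\varphi(y+\xi)=\varphi(y)+\varphi'(y)\xi+O(\xi^2),\qquad\varphi(y)=\tfrac12y^2-\tfrac16y^3+O(y^4),\qquad\varphi'(y)=y+O(y^2).$$
Since $y^2|\xi|\le y^4+\xi^2$, (8) follows. Inequality (9) then follows from $\Phi(\xi)=\xi^2$, $2|y\xi|\le ty^2+\xi^2/t$ and $2|y|^3\le ty^2+y^4/t$.

Otherwise $\xi^2+y^4\ge\Phi(\xi)+y^4\ge4^{-4}$, so constants can be absorbed into the right sides. Both inequalities then follow from
$$0\le\varphi(y+\xi)\le C\big(y^2+\Phi(\xi)\big),\qquad|y\xi|\le y^2+\xi^2,\qquad \max(y^2,|y|^3)\le1+y^4 .\qquad∎$$

## Appendix B. Proof of Lemma 13

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\eta_i|^p\le2\sum\mathbb E|\eta_i|^p$ for independent centered variables and $1\le p\le2$. Apply it first conditionally on $(U_j)_{j>a}$, and then conditionally on $Z_i$. For any kernel $f$, this gives
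$$\mathbb E\Big|\sum_{i\le a<j}f^\circ(Z_i,U_j)\Big|^p\le4ab\,\mathbb E|f^\circ|^p\le Cab\,\mathbb E|f|^p .$$
Split $f$ according to whether $|f|\le1$. Use $p=2$ for the first part and $p=4/3$ for the second, with conditional Jensen's inequality in each case. Taking $f=k/b$ gives the first bound below. The same argument for a single sum gives the second, for any $q\in L^2(P_U)$:
$$\mathbb E\Phi(\xi_g)\le Cab\,\mathbb E\Phi(k/b),\qquad\mathbb E\Phi(B_{q-\mathbb Eq})\le Cb\,\mathbb E\Phi(q/b).\tag{14}$$

Let $(X,U,U')$ be independent of $x_0$, and put
$$r'=r(X,U'),\qquad\Delta=n\big(h(U')-h(U)\big)=\sum_{j\ge0}(a/n)^j\Delta_j,\qquad\Delta_j=K^jg(x_0,U')-K^jg(x_0,U).$$
In (14), bound $\Phi(z)$ by $z^2$ where $r(x,u')\le L$, and by $|z|^{1+\theta}$ elsewhere. One factor of $r$ changes the measure to the law of $(X,U,U')$. Since $a\le n$,
$$\overline{\mathbb E}\,\Phi(\xi_g)\le\frac{CL}{nb}\,\overline{\mathbb E}\Delta^2+\frac C{(nb)^\theta}\,\overline{\mathbb E}\big[(r')^\theta|\Delta|^{1+\theta};\,r'>L\big].\tag{15}$$
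For $0\le t\le1$ and $0\le\lambda\le\lambda_2$, we have $(1-\lambda)/(1-t\lambda)^2\le1/\gamma$. Hence $\overline{\mathbb E}\Delta^2\le18\chi^2/\gamma$.

For the last term of (15), note that $\overline{\mathbb E}\Delta_j^2\le18\lambda_2^{2j}\chi^2$. Since $K$ is Markov, the hypothesis on $g$ also gives $\int|\Delta_j|\,P_X(dx_0)\le4$. By Hölder's inequality,
$$\begin{aligned}\overline{\mathbb E}\big[(r')^\theta|\Delta_j|^{1+\theta};r'>L\big]&\le\big(\overline{\mathbb E}\Delta_j^2\big)^\theta\Big(\overline{\mathbb E}\big[|\Delta_j|(r')^{\theta/(1-\theta)};r'>L\big]\Big)^{1-\theta}\\&\le C\lambda_2^{2j\theta}\chi^{2\theta}\Big(\mathbb E_Q\big[r^{1/(1-\theta)};r>L\big]\Big)^{1-\theta}.\end{aligned}$$
Sum over $j$ using Minkowski's inequality in $L^{1+\theta}$ with weight $(r')^\theta\mathbf 1\{r'>L\}$. As $2\theta/(1+\theta)\ge1/2$, the resulting factor is at most $(\sum_j\lambda_2^{j/2})^{1+\theta}\le(2/\gamma)^{3/2}$. This proves (11).

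For (12), take $g=r-1$, $L=2$ and $\theta=1/2$, and use $\mathbb E_Q[r^2;r>2]\le4\chi^2$. The claim follows from $J_b\le C(\tau_b+\overline{\mathbb E}\Phi(\xi_g))$ and $\tau_b\le\chi^2/(2\gamma n)$. ∎

## Appendix C. Proofs of Theorem 7 and Corollary 8

Implicit constants in this appendix may depend on $\inf\gamma$. In particular, $T$ and $\chi^2$ have the same order.

**Truncation.** By (1), we can choose $\eta\to0$ so slowly that $L=\eta n\to\infty$ and $\nu([\eta n,n/\eta])\le\eta$. Since $r^2\le4(r-1)^2$ for $r\ge2$,
$$\mathbb E_Q[r^{3/2};r>L]\le4\chi^2\int_{(L,\infty)}t^{-1/2}\nu(dt)\le8\chi^2\sqrt{\eta/n}.\tag{16}$$
Let $q=r\mathbf 1\{r>L\}$. Write $r-1=g+f$, where $g$ and $f$ are obtained by centering $r-q$ and $q$, respectively, in $u$. Then $\|f\|_Q\le\|q\|_Q\le2\chi$ and $\|g\|_Q\le3\chi$. Moreover $|g|\le L$, and the integral of $|g|$ in either variable is at most $2$.

**The increments.** Put $\tilde\tau_b=\frac12\langle g,(n-aK)^{-1}g\rangle_Q=O(\chi^2/n)$. By linearity,
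$$B_{r-1}=Y_g+(\xi_g+B_f).$$
Fix $\delta\in(0,1)$. The following estimates are uniform over $b>\delta n$.

- By (11) with $\theta=1/3$ and (16), $\overline{\mathbb E}\Phi(\xi_g)=O_\delta(\eta^{1/3}\chi^2/n)$.
- By (14) and (16), $\overline{\mathbb E}\Phi(B_f)\le Cb^{-1/2}\mathbb E_Qq^{3/2}=O_\delta(\eta^{1/2}\chi^2/n)$.
- By (6) with $M\le2L/b\le2\eta/\delta$, $\overline{\mathbb E}Y_g^4=O_\delta(\eta\chi^2/n)$.

Inequality (9) with $t=\eta^{1/6}$ now gives $J_b=\tilde\tau_b+o(\chi^2/n)$ for these $b$. By (12), the indices $b\le\delta n$ contribute $O(\sqrt\delta\,\chi^2)$ to $\sum_b(J_b+\tilde\tau_b)$. Finally, $\sum_b\tilde\tau_b$ is a Riemann sum of a monotone function, and it differs from $\langle g,Dg\rangle_Q$ by $O(\chi^2/n)$. Letting $\delta\to0$ after the limit along the sequence, we obtain
$$I_n=\langle g,Dg\rangle_Q+o(\chi^2).\tag{17}$$

**The cross term.** By (16), $L\,\mathbb E_Qq\le\sqrt L\,\mathbb E_Qq^{3/2}\le8\eta\chi^2$. Since $K^jg$ is centered in $u$ and bounded by $L$,
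$$|\langle K^jg,f\rangle_Q|=|\langle K^jg,q\rangle_Q|\le\chi^2\min(8\eta,6\lambda_2^j).$$
Summing over $j$ gives $\langle Dg,f\rangle_Q=o(\chi^2)$. Together with (17) and $T=\langle g+f,D(g+f)\rangle_Q$, this yields
$$T-I_n=\langle f,Df\rangle_Q+o(\chi^2)=\langle q,\kappa\rangle_Q+o(\chi^2).\tag{18}$$

**Proof of Theorem 7.** We have $\|q-r\mathbf 1\{r>n\}\|_Q^2\le4\eta\chi^2$ and $\|\kappa\|_Q=O(\chi)$. Thus (18) gives $T-I_n=\mathbb E_P[\kappa;r>n]+o(\chi^2)$, which is (2).

Since $\int q\,dP_U\le1$,
$$\|f\|_Q^2\ge\|q\|_Q^2-\mathbb E_Qq\ge(1-1/L)\|q\|_Q^2.$$
Also,
$$\chi^2\nu((n,\infty))\le\|q\|_Q^2\le4\chi^2\big(\nu((n,\infty))+\eta\big).$$
Now (3) follows from (18) and the operator inequalities $\frac12\le D\le\frac1{2\gamma}$. ∎

**Proof of Corollary 8.** Under (ii), condition (1) holds at each sample size $\lceil\delta n\rceil$, and the corresponding tail of $\nu$ tends to zero. Hence (3) gives (i).

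Conversely, suppose that (i) holds and (ii) fails. Along a subsequence, $\nu((\delta_0n,\infty))\ge c$ for some $\delta_0,c>0$. Pass to a further subsequence on which the image of $\nu$ under $t\mapsto t/n$ converges weakly to a probability measure $\bar\nu$ on $[0,\infty]$. For fixed $\delta\in(0,1)$,
$$\limsup\,\nu\big([\delta^2n,\sqrt\delta\,n]\big)\le\bar\nu\big((0,\sqrt\delta\,]\big),$$
and the right side tends to zero with $\delta$.

We can therefore let $\delta\to0$ so slowly that $n'=\lceil\delta n\rceil\to\infty$, $I_{n'}/T\to1$, and $\nu([\delta^2n,\sqrt\delta\,n])\to0$. Then (1) holds at sample size $n'$, and (3) gives $T-I_{n'}\ge(c/2-o(1))\chi^2$. This contradicts $I_{n'}/T\to1$. ∎
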